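\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Classical Inference after Ward's Hierarchical Clustering Is Valid in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing clusters on the data that produced them is widely held to invalidate classical tests. We show that for Ward's hierarchical clustering of Gaussian data, this effect vanishes when there are enough features. Suppose that $n$ observations of $q$ features come from a fixed number of populations, with an unknown covariance matrix of bounded condition number, and that $n/q$ is bounded or grows like a small power of $q$. Then the uncorrected two-sample $t$-intervals have asymptotically at least their nominal coverage across features. This holds simultaneously for all pairs of clusters in the dendrogram whose combined size is not very small, and the selective type I error rate is asymptotically controlled for almost all features. By contrast, the same intervals undercover after $k$-means clustering as soon as $n$ is proportional to $q$. When the means lie on a line, we find the exact exponent at which classical inference breaks down: it is valid for $n\le q^{3/2-\delta}$, and its coverage can tend to zero at $n= q^{3/2+\delta}$.
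\end{abstract}

\section{Introduction}

A standard analysis of single-cell RNA-sequencing data clusters the cells, and then tests each gene for a difference in means between two clusters. Since the same data are used twice, the classical guarantees do not apply. Gao, Bien and Witten (2024) showed that the consequences can be severe, and constructed an exact selective test for hierarchical clustering with a known covariance matrix. Their work has led to a large literature on correcting for clustering; see Neufeld, Perry and Witten (2026). Much less is known about the size of the bias that is being corrected.

In this paper, we study that bias when the number of features is large. Our model for $n$ observations of $q$ features is
\begin{equation}\label{eq:mod}
\X\sim\mathcal{MN}_{n\times q}(\bm\mu,{\bf I}_n,\Sigma),
\end{equation}
so that the rows $X_i\sim N_q(\mu_i,\Sigma)$ are independent. Both $\bm\mu$ and $\Sigma$ are unknown. For $G\subseteq\{1,\dots,n\}$, let $\bar\mu_G$ and $\bar X_G$ denote the averages of the $\mu_i$ and the $X_i$ over $G$. Given two estimated clusters $G_1$ and $G_2$, the hypotheses of interest are
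\begin{equation}\label{eq:null}
H_{0j}^{\{G_1,G_2\}}:\ \bar\mu_{G_1,j}=\bar\mu_{G_2,j},\qquad j=1,\dots,q.
\end{equation}
The classical $t$-test rejects \eqref{eq:null} when zero lies outside the interval
\begin{equation}\label{eq:ci}
\bar X_{G_1,j}-\bar X_{G_2,j}\ \pm\ t_{|G_1|+|G_2|-2,\,1-\alpha/2}\ \hat\sigma_j\sqrt{1/|G_1|+1/|G_2|},
\end{equation}
where $\hat\sigma_j^2$ is the pooled within-cluster variance of the $j$th feature. This interval makes no allowance for the clustering.

If $q$ is much larger than $n$, then no clustering algorithm can bias more than a small fraction of the features, simply because it has at most $3^n$ pairs of groups to choose from. That argument breaks down when $n$ is comparable to $q$ or larger, as it is in single-cell data. In that regime, \eqref{eq:ci} does undercover after $k$-means clustering (Proposition \ref{prop:kmeans}). Ward's (1963) linkage, which Gao, Bien and Witten use in their single-cell analysis, greedily minimizes the $k$-means objective. One might therefore expect it to behave in the same way.

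We show that it does not. After Ward's method, the intervals \eqref{eq:ci} are asymptotically valid across features, even when $n$ exceeds $q$ by a polynomial factor. The estimated clusters need not be close to true ones, and the analyst may choose them from the dendrogram by any rule. For collinear means, the guarantee extends up to $n\approx q^{3/2}$, and no further.

The proof starts from an observation in Lemma 1 of Gao, Bien and Witten (2024): translating a cluster rigidly leaves the merges inside it unchanged. They translate the two tested clusters along a line. We instead translate a large number of small clusters near the bottom of the dendrogram, each in its own direction. This creates enough room between them to replace the noise in $\bar X_{G_1}-\bar X_{G_2}$ by an independent copy without changing the bottom of the dendrogram. The merges that remain are too few to bias more than a small fraction of the features.

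Existing methods change either the test or the data being clustered. Selective tests are available for $k$-means (Chen and Witten, 2023), for a single feature (Chen and Gao, 2025), and for an unknown spherical covariance (Yun and Barber, 2023). Gonz\'alez-Delgado et al.\ (2023) over-estimate $\Sigma$ from an independent sample, and Gaussian data thinning (Neufeld et al., 2024) requires $\Sigma$ to be known. The closest work is Chen and Gao (2026), whose test is exact for any unknown $\Sigma$. It requires $|G_1|+|G_2|\ge q+2$ and tests the stronger null that all observations in $G_1\cup G_2$ share one mean; equality of cluster means under unknown $\Sigma$ is left open there. High-dimensional theory for hierarchical clustering has mostly concerned the recovery of well-separated structure (Borysov et al., 2014; Kimes et al., 2017; Gray et al., 2023; Even et al., 2024), rather than the noise in the resulting clusters. Our Theorem \ref{thm:leak} has the form of a max-information bound, and the use of such bounds to justify classical inference is due to Dwork et al.\ (2015) and Rogers et al.\ (2016); see also Russo and Zou (2016). The loss of geometric information from near-neighbor relations in high dimensions has a parallel in random geometric graphs (Bubeck et al., 2016; Liu et al., 2022).

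Section \ref{sec:main} states the guarantees, and Section \ref{sec:why} develops the properties of Ward's method behind them. Section \ref{sec:limits} shows where classical inference fails. Section \ref{sec:disc} is a discussion, and the proofs are in the Appendix.

\section{Classical inference after Ward's method}\label{sec:main}

\subsection{A guarantee for the two-sample $t$-test}

\begin{assumption}\label{ass}
There are constants $\Lambda\ge1$ and $\theta\in(0,1/2]$ such that:
\begin{enumerate}
\item[(i)] the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$;
\item[(ii)] the $\mu_i$ span a subspace of dimension at most $\Lambda$, and $\|\mu_i\|\le\Lambda\sqrt q$ for all $i$;
\item[(iii)] the set $\{\bar\mu_G:1\le|G|\le q^\theta\}$ can be covered by at most $\Lambda q^{1-\theta}$ sets of diameter at most $q^{1/4-\theta/2}$.
\end{enumerate}
\end{assumption}

No separation between the means is required. If the entries of $\bm\mu$ are bounded, then (ii) and (iii) hold, for a suitable $\Lambda$, in each of the following cases.
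\begin{itemize}
\item The means lie on a line, as with no signal, two cell types, or a linear gradient. Here $\theta=1/2$, since a segment of length $O(\sqrt q)$ is covered by $O(\sqrt q)$ unit intervals.
\item There are at most $K^*$ distinct means. Here $\theta=1/(K^*+1)$, since the set in (iii) has at most $(q^\theta+1)^{K^*}$ elements.
\end{itemize}
Throughout Sections \ref{sec:main} and \ref{sec:why}, we assume \eqref{eq:mod} and Assumption \ref{ass}, fix $\delta\in(0,\theta)$, and suppose that
\begin{equation}\label{eq:regime}
n\le q^{1+\theta-\delta}.
\end{equation}
We write $c=\delta/10$, and take $q$ to exceed a constant depending only on $(\Lambda,\theta,\delta)$.

A \emph{node} is any cluster in the dendrogram of Ward's method, including the singletons. Let $\mathcal P(\X)$ be the set of pairs $(G_1,G_2)$ of disjoint non-empty groups, each of which is a union of at most $q^{1-2c}$ nodes. This includes every pair of clusters from every cut of the dendrogram. It also allows the analyst to cut the dendrogram into many clusters, and then regroup them by hand.

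\begin{theorem}\label{thm:main}
For each pair of disjoint groups $(G_1,G_2)$, fix a non-random set of features $J=J(G_1,G_2)$. With probability at least $1-2/q$, the following holds simultaneously for all $\alpha\in(0,1)$ and all $(G_1,G_2)\in\mathcal P(\X)$ with $|G_1|+|G_2|\ge q^\delta$:
\begin{equation}\label{eq:main}
\#\big\{j\in J:\ \text{the interval \eqref{eq:ci} misses }\bar\mu_{G_1,j}-\bar\mu_{G_2,j}\big\}\ \le\ \alpha|J|+q^{1-c/5}.
\end{equation}
If \eqref{eq:ci} is computed with $\Sigma_{jj}^{1/2}$ and a normal quantile, then the count is within $q^{1-c/5}$ of $\alpha|J|$ on both sides, with no restriction on $|G_1|+|G_2|$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Taking $J=\{1,\dots,q\}$ shows that at least a fraction $1-\alpha-o(1)$ of the uncorrected intervals cover their targets.

\subsection{Selective type I error rate and false discoveries}

Let $(\hat G_1,\hat G_2)$ be chosen by any rule from the pairs to which \eqref{eq:main} applies. Let $\alpha_j(G_1,G_2)$ be the conditional probability that the $j$th interval misses its target, given $(\hat G_1,\hat G_2)=(G_1,G_2)$. When $H_{0j}^{\{G_1,G_2\}}$ holds, this is the selective type I error rate of the $t$-test.

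\begin{corollary}\label{cor}
(a) We have
\[
\EE\Big[\frac1q\sum_{j=1}^q\big(\alpha_j(\hat G_1,\hat G_2)-\alpha\big)_+\Big]\le q^{-c/5}+2/q.
\]
(b) Apply the Benjamini--Hochberg (1995) procedure at level $\alpha$ to the $q$ classical p-values for $(\hat G_1,\hat G_2)$, and let $R$ be the number of rejections. With probability at least $1-2/q$, at most $\alpha R+q^{1-c/5}$ of the rejections are false.
\end{corollary}

This is also proved in Appendix \ref{app:main}.

\subsection{The joint distribution of the errors}

Theorem \ref{thm:main} follows from a bound on the whole error vector
\[
Y(G_1,G_2)=\frac{(\bar X_{G_1}-\bar X_{G_2})-(\bar\mu_{G_1}-\bar\mu_{G_2})}{\sqrt{1/|G_1|+1/|G_2|}},
\]
which has a $N_q(0,\Sigma)$ distribution when the groups are fixed in advance.

\begin{theorem}\label{thm:leak}
For each pair of disjoint groups, fix a Borel set $\mathcal A(G_1,G_2)\subseteq\mathbb R^q$ whose $N_q(0,\Sigma)$ probability is at most $p$. Then
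\[
\PP\big(Y(G_1,G_2)\in\mathcal A(G_1,G_2)\text{ for some }(G_1,G_2)\in\mathcal P(\X)\big)\le \exp(q^{1-c})\,p+1/q.
\]
\end{theorem}

The proof is in Appendix \ref{app:leak}. Distorting a positive fraction of the coordinates of a $N_q(0,\Sigma)$ vector is an event whose probability is exponentially small in $q$. The factor $\exp(q^{1-c})$ is too small to make such an event likely, whereas the factor $3^n$ from a union bound is not.

\section{Bounding the selection effect of Ward's method}\label{sec:why}

\subsection{A brief review of Ward's method}

Ward's method starts from singletons, and repeatedly merges the two clusters that minimize
\[
d(A,B;\x)=\frac{|A||B|}{|A|+|B|}\|\bar x_A-\bar x_B\|^2 .
\]
The minimum is the \emph{height} of the merge, and equals the increase in the within-cluster sum of squares. Successive heights do not decrease (Murtagh and Contreras, 2012). Under \eqref{eq:mod}, ties have probability zero, and we ignore them. The clusters \emph{present at height $h$} are those that remain after all merges of height at most $h$. Any two of them have dissimilarity greater than $h$.

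The next definition describes the bottom of a dendrogram without reference to its top.

\begin{definition}[Admissible partition]
Let $\Pi$ be a partition of $\{1,\dots,n\}$ into blocks. Run Ward's method on $\x$, but set aside each cluster as soon as it equals a block, so that it takes no further part. Singleton blocks are set aside at the start. We say that $\Pi$ is \emph{admissible} for $\x$ if every merge in this run takes place within a block.
\end{definition}

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(a)] If $A$ and $B$ are merged in the dendrogram of $\x$, then $A$ is a node for the data set $\x_{-B}$ that omits the rows in $B$.
\item[(b)] A node $B$ remains a node if its rows are translated by a vector $s$ with $\langle x_i-x_j,s\rangle\ge0$ for all $i\in B$ and $j\notin B$.
\item[(c)] Any partition into nodes is admissible.
\item[(d)] At most $(2n)^N$ partitions with at most $N$ blocks are admissible for a given $\x$.
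\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:det}.

\subsection{The bottom of the dendrogram is balanced}

A cluster that grew by absorbing single observations could steer itself towards a direction in which the noise is large. We now show that Ward's method rarely does this.

Write $X_i=\mu_i+\Sigma^{1/2}Z_i$, where the rows $Z_i$ of $\Z$ are standard normal. Let $P$ be the orthogonal projection onto the span of the $\mu_i$. Define $\Gamma=\Sigma^{1/2}({\bf I}_q-P)\Sigma^{1/2}$, $\tau=\tr\Gamma$, and
\[
\zeta_G=\sqrt{|G|}\,\bar Z_G,\qquad e_G=\zeta_G^T\Gamma\zeta_G-\tau,\qquad g(A,B)=\sum_{i\in A}\sum_{j\in B}Z_i^T\Gamma Z_j .
\]
For disjoint groups of sizes $a=|A|$ and $b=|B|$, expanding the squares gives
\begin{align}
d(A,B;\X)&=\tau+\frac{b\,e_A+a\,e_B-2g(A,B)}{a+b}+d_0(A,B),\label{eq:d}\\
(a+b)\,e_{A\cup B}&=a\,e_A+b\,e_B+2g(A,B),\label{eq:e}
\end{align}
where $d_0(A,B)=\frac{ab}{a+b}\|P(\bar X_A-\bar X_B)\|^2\ge0$. We set
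\[
\ell=\log q,\qquad S=\lceil q^{\theta-8c}\rceil,\qquad H=\ell^4\sqrt q,\qquad \lambda=\tfrac13(\tr\Gamma^2)^{1/2}.
\]
The letter $C$ denotes constants that depend only on $(\Lambda,\theta,\delta)$ and may change from line to line. The matrix $\Gamma$ has at least $q-\Lambda$ non-zero eigenvalues, all in $[1/\Lambda,\Lambda]$. Thus $\sqrt q/C\le\lambda\le C\sqrt q$. Note also that $S\le 2q^{1/2-8c}$ and $n/S\le q^{1-2c}$.

The first result limits the alignment between the noise in two clusters that merge.

\begin{lemma}\label{lem:merge}
With probability at least $1-Cq^{-2}$, every merge of two clusters $A$ and $B$ with $b\le S$ satisfies
\begin{equation}\label{eq:merge}
g(A,B)\le C\ell\Big\{\sqrt{qab}+ab\big(1+(e_B)_+/\sqrt q\big)\Big\}.
\end{equation}
\end{lemma}

Define $u_G(h)=\tau+e_G-h$. Call a merge of $A$ and $B$ at height $h$ \emph{late} if $\min\{u_A(h),u_B(h)\}\le\lambda/2$. Lemma \ref{lem:merge} will imply that a small cluster can typically join a much larger one only in a late merge. The next result says that almost every cluster finds a partner before then.

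\begin{lemma}\label{lem:late}
With probability at least $1-Cq^{-2}$:
\begin{enumerate}
\item[(a)] for every $h$, at most $2q^{1-2c}$ clusters $G$ present at height $h$ have $u_G(h)\le\lambda$;
\item[(b)] at most $C\ell^4q^{1-2c}$ merges of height at most $\tau+H$ are late.
\end{enumerate}
\end{lemma}

Call a merge \emph{balanced} if the sizes of its two parts are within a factor $\ell^3$ of each other. Call a node $G$ \emph{regular} if $|G|\le S$, and all $|G|-1$ merges that built it are balanced and have height at most $\tau+H$. Singletons are regular, and so is every node inside a regular node.

\begin{prop}\label{prop:regular}
With probability at least $1-Cq^{-2}$, every regular node $G$ has $e_G\le H$, and at most $C\ell^8q^{1-2c}$ nodes are not regular.
\end{prop}

These three results are proved in Appendices \ref{app:merge}--\ref{app:regular}.

\subsection{A perturbed data set}

For a pair $(G_1,G_2)$, let $\nu$ be the unit vector proportional to $1_{G_1}/|G_1|-1_{G_2}/|G_2|$. Then $Y(G_1,G_2)=\Sigma^{1/2}\Z^T\nu$. Let $\Pi$ be a partition such that $G_1$ and $G_2$ are unions of blocks, and let $\nu_B$ be the value of $\nu$ on the block $B$. Given $\xi\in\mathbb R^q$ and $\rho\ge1$, define
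\begin{equation}\label{eq:pert}
\Z^\circ=\Z+\nu(\xi-\Z^T\nu)^T,\qquad Z_i'=Z_i^\circ+\eta_B\Gamma\bar Z^\circ_B\quad (i\in B\in\Pi),
\end{equation}
where $\eta_B=\rho\,\ell^3q^{-1/4}|B||\nu_B|$, and let $\X'=\bm\mu+\Z'\Sigma^{1/2}$. The first step replaces $\Z^T\nu$ by $\xi$. The second step pushes each block outwards along its own noise, which moves it away from all other blocks at once.

Suppose that $\Pi$, $\nu$ and $\rho$ are fixed, and that $\xi\sim N_q(0,{\bf I}_q)$ is independent of $\Z$. Then $\Z^\circ$ is a standard normal matrix independent of $\Z^T\nu$. The second step multiplies each $\zeta_B^\circ=\sqrt{|B|}\bar Z_B^\circ$ by ${\bf I}_q+\eta_B\Gamma$, and leaves the within-block residuals unchanged. So the density $f$ of $\Z'$ with respect to the law of $\Z$ satisfies
\begin{equation}\label{eq:f}
\log f(\Z')=\sum_{B\in\Pi}\Big\{\eta_B\,\zeta_B^{\circ T}\Gamma\zeta_B^\circ+\tfrac12\eta_B^2\|\Gamma\zeta_B^\circ\|^2-\log\det({\bf I}_q+\eta_B\Gamma)\Big\}.
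\end{equation}

\begin{prop}\label{prop:pert}
There is an event $\Omega$, determined by $\Z$ and of probability at least $1-Cq^{-2}$, on which the following holds. Let $(G_1,G_2)\in\mathcal P(\X)$ and $1\le\rho\le q^{1/4-4c}$, and suppose that $\|\Z^T\nu\|\le2\rho\sqrt q$ and $\|\xi\|\le2\sqrt q$. Then there is a partition $\Pi$ with at most $\ell^9q^{1-2c}$ blocks such that $G_1$ and $G_2$ are unions of blocks, $\Pi$ is admissible for $\X'$, and $\log f(\Z')\le\rho^2q^{1-3c}$.
\end{prop}

The proof is in Appendix \ref{app:pert}. Together with Lemma \ref{lem:det}(d), it says that the selected pair belongs to a short list that can be computed from $\X'$, a data set from which the error $Y(G_1,G_2)$ has been removed.

\section{Limits of classical inference}\label{sec:limits}

\subsection{The exponent $3/2$ is sharp}

For collinear means, Theorem \ref{thm:main} applies whenever $n\le q^{3/2-\delta}$. Just beyond this range, classical inference can fail completely.

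\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. Let $n=\lceil q^{3/2+\delta}\rceil$ and $\Sigma={\bf I}_q$. There are collinear means with entries in $[-1,1]$, and a rule for choosing two disjoint nodes, with the following properties as $q\to\infty$. Both nodes have size at least $n/\log^3q$ with probability tending to one, and the expected fraction of the intervals \eqref{eq:ci} that cover their targets tends to zero.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Ward's method follows a gradient whose standard deviation $M$ is slightly larger than $q^{1/4}$. In doing so, it also follows the noise along the gradient. This biases $Y$ by about $\sqrt n/M$, which exceeds $\sqrt q$ once $n$ passes $q^{3/2}$.

\subsection{$k$-means clustering}

\begin{prop}\label{prop:kmeans}
Let $\bm\mu=\bm0$, $\Sigma={\bf I}_q$, and $n/q\to\gamma\in(0,\infty)$ as $q\to\infty$. Let $(G_1,G_2)$ be the partition into two groups that minimizes the within-cluster sum of squares. Then the expected fraction of the intervals \eqref{eq:ci} that cover their targets is at most
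\[
2\Phi\Big(z_{1-\alpha/2}\big/\sqrt{1+2\gamma/\pi}\Big)-1+o(1).
\]
\end{prop}

The proof is in Appendix \ref{app:kmeans}. The limit is below $1-\alpha$ for every $\gamma$, and tends to zero as $\gamma\to\infty$. On the same data, Theorem \ref{thm:main} gives nominal coverage after Ward's method for every $\gamma$.

\section{Discussion}\label{sec:disc}

We have shown that the cost of using the data twice depends strongly on the clustering algorithm and on the dimension. After Ward's method in high dimensions, feature-wise inference on differences in cluster means requires no conditioning, no added noise, and no knowledge of the covariance matrix.

The results are asymptotic, and the rates that we prove are slow. They do not replace exact selective tests at moderate $q$. They allow a vanishing fraction of the features to be biased, so they do not justify a Bonferroni correction. Nor do they justify the $q$-dimensional Wald test examined by Gao, Bien and Witten (2024), which is sensitive to changes of order $\sqrt q$ in $\|Y\|^2$. Assumption \ref{ass}(i) excludes strong latent factors in the noise, and our analysis does not cover clustering on leading principal components.

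Several questions remain. The exponent $3/2$ is sharp over the class of collinear means, but we do not know the best exponent for a fixed number of populations. It would also be of interest to treat other linkages and non-Gaussian noise.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57.

Borysov, P., Hannig, J. and Marron, J. S. (2014). Asymptotics of hierarchical clustering for growing dimension. \emph{J. Multivariate Anal.} 124.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.

Chen, Y. T. and Gao, L. L. (2025). Testing for a difference in means of a single feature after clustering. \emph{Biostatistics} 26.

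Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Chen, Y. T. and Witten, D. (2023). Selective inference for $k$-means clustering. \emph{J. Mach. Learn. Res.} 24.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2012.02936.

Gonz\'alez-Delgado, J., Deronzier, M., Cort\'es, J. and Neuvial, P. (2023). Post-clustering inference under dependence. arXiv:2310.11822.

Gray, A., Modell, A., Rubin-Delanchy, P. and Whiteley, N. (2023). Hierarchical clustering with dot products recovers hidden tree structure. arXiv:2305.15022.

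Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2017). Statistical significance for hierarchical clustering. \emph{Biometrics} 73.

Liu, S., Mohanty, S., Schramm, T. and Yang, E. (2022). Testing thresholds for high-dimensional sparse random geometric graphs. \emph{STOC}.

Murtagh, F. and Contreras, P. (2012). Algorithms for hierarchical clustering: an overview. \emph{WIREs Data Min. Knowl. Discov.} 2.

Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Rogers, R., Roth, A., Smith, A. and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

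Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.} 58.

Yun, Y.-J. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. \emph{Electron. J. Stat.} 17.
\par}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Concentration inequalities}

We use two standard facts about a standard normal vector $\xi$. First, for any square matrix $M$ and $t>0$,
\[
\PP\big(|\xi^TM\xi-\tr M|>C(\|M\|_F\sqrt t+\|M\|_{op}\,t)\big)\le2e^{-t}
\]
(Rudelson and Vershynin, 2013). Second, if $F$ is $L$-Lipschitz, then $\PP(|F(\xi)-\EE F(\xi)|>t)\le2e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6).

When $n\le q^2$, these facts and union bounds give an event $\Omega_0$ of probability at least $1-q^{-2}$ on which, for all $i$ and $j$,
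\begin{gather}
|Z_i^TMZ_j-1\{i=j\}\tr M|\le C\sqrt{q\ell},\qquad M\in\{\Gamma,\Sigma\Gamma\},\label{E1}\\
\|P\Sigma^{1/2}Z_i\|+\|P\Sigma^{1/2}\Gamma Z_i\|\le C\sqrt\ell,\label{E2}
\end{gather}
and, for every $k$ and every unit vector $w\in\mathbb R^n$ with at most $k$ non-zero entries,
\begin{equation}\label{E3}
|w^T\Z M\Z^Tw-\tr M|\le C(\sqrt{qk\ell}+k\ell),\qquad M\in\{{\bf I}_q,\Gamma^2\}.
\end{equation}
For \eqref{E3}, apply the first fact with $t=Ck\ell$ to a $1/4$-net, of size at most $9^k$, on each of the at most $n^k$ supports. In particular, $\|\zeta_G\|^2\le C(q+|G|\ell)$ for all $G$, and $\|\Z\|_{op}^2\le C(q+n\ell)$.

By \eqref{E1}, \eqref{E2} and Assumption \ref{ass}(ii), $\langle X_i,\Sigma^{1/2}\Gamma Z_k\rangle$ is within $C\sqrt{q\ell}$ of $1\{i=k\}\tr(\Sigma\Gamma)$. Moreover, $\tr(\Sigma\Gamma)\ge q/C$ and $S\sqrt{q\ell}=o(q)$. Therefore, on $\Omega_0$,
\begin{align}
\langle X_i-X_j,\Sigma^{1/2}\Gamma\bar Z_B\rangle&\ge q/(C|B|)&&\text{if }|B|\le S,\ i\in B,\ j\notin B,\label{push}\\
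\langle X_i-X_j,\Sigma^{1/2}\Gamma\bar Z_A\rangle&\le C\sqrt{q\ell}&&\text{if }i\notin A,\text{ for any }A\text{ and }j.\label{pull}
\end{align}
We also use the bound $\log\det({\bf I}_q+\eta\Gamma)\ge\eta\tau-C\eta^2q$ for $\eta\ge0$.

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}

(a) Until $B$ merges with $A$, every cluster lies either inside $B$ or outside it. Each merge outside $B$ minimizes the dissimilarity among the clusters outside $B$. Hence these merges are the first merges of Ward's method on $\x_{-B}$.

(b) Dissimilarities between two groups inside $B$, or two groups outside $B$, do not change. If $G\subseteq B$ and $G'\cap B=\emptyset$, then $\langle\bar x_G-\bar x_{G'},s\rangle\ge0$, so $d(G,G')$ does not decrease. No such pair merges before $B$ is formed. So the merges up to the formation of $B$ are unchanged.

(c) We claim that the run with blocks set aside performs the within-block merges of the full run, in the same order. Suppose this holds for the first $k-1$ of them. When the full run performs the $k$th, every cluster that has not been set aside is also present in the full run. That pair is therefore also the minimizer among those clusters.

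(d) Number the singletons $1,\dots,n$, and give the number $n+k$ to the cluster created by the $k$th merge of the run. Given $\x$, the numbers of the clusters that are set aside determine the run, and hence $\Pi$. They form a subset of $\{1,\dots,2n-1\}$ with at most $N$ elements. \qed

\subsection{Proof of Lemma \ref{lem:merge}}\label{app:merge}

Fix a set $B$ of size $b\le S$. Condition on the rows of $\Z$ outside $B$, and on the residuals $Z_i-\bar Z_B$ for $i\in B$. Only $\zeta=\zeta_B\sim N_q(0,{\bf I}_q)$ remains random. Fix one of the at most $2n$ nodes $A$ of $\X_{-B}$, and define
\[
T(\zeta)=\zeta+\Gamma(\eta\zeta-\beta\sqrt b\,\bar Z_A),\qquad\beta=\frac1{\sqrt{qb/a}+b},\qquad\eta=C_1\beta b\sqrt{\ell/q}.
\]
Replacing $\zeta$ by $T(\zeta)$ translates the rows of $\X$ in $B$ by $s=\Sigma^{1/2}\Gamma(\eta\bar Z_B-\beta\bar Z_A)$. On $\Omega_0$, \eqref{push} and \eqref{pull} give
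\[
\langle X_i-X_j,s\rangle\ge\eta q/(Cb)-C\beta\sqrt{q\ell}\ge0\qquad(i\in B,\ j\notin B),
\]
provided that $C_1$ is large enough. By Lemma \ref{lem:det}(b), if $B$ is a node at $\zeta$, then it is a node at $T(\zeta)$.

Let $\varphi$ be the standard normal density. On $\Omega_0$ we have $\eta^2q\le C\ell$, $\|\zeta\|^2\le Cq$, and $\beta^2b\|\bar Z_A\|^2\le C\beta^2b(q/a+\ell)\le C\ell$. Also, $\sqrt b\,\zeta^T\Gamma\bar Z_A=g(A,B)/a$. Hence
\begin{align*}
\log\frac{\varphi(T(\zeta))\det({\bf I}_q+\eta\Gamma)}{\varphi(\zeta)}
&=\frac{\beta g(A,B)}a-\eta(\tau+e_B)-\frac{\|T(\zeta)-\zeta\|^2}2+\log\det({\bf I}_q+\eta\Gamma)\\
&\ge\frac{\beta g(A,B)}a-\eta e_B-C\ell .
\end{align*}
Suppose that \eqref{eq:merge} fails with constant $C_2\ge C_1$. Then $\beta g(A,B)/a>C_2\ell+\eta(e_B)_+$. For $C_2$ large enough, the last display is then at least $8\ell$.

Let $F$ be the set of $\zeta$ for which $\Omega_0$ holds, $B$ is a node, and \eqref{eq:merge} fails. The map $T$ is affine and invertible, so a change of variables gives, conditionally,
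\[
\PP(\zeta\in F)\le q^{-8}\,\PP(\zeta\in T(F))\le q^{-8}\,\PP(B\text{ is a node}).
\]
Now sum over $A$, remove the conditioning, and sum over $B$. Since $\sum_B\PP(B\text{ is a node})\le2n$, the total is at most $4n^2q^{-8}$. By Lemma \ref{lem:det}(a), this accounts for every merge with $b\le S$. \qed

\subsection{Proof of Lemma \ref{lem:late}}

Let $m=\lceil100S\ell\rceil$. We first show that, with probability at least $1-Cq^{-2}$,
\begin{equation}\label{anti}
\text{any $2m$ disjoint groups of size at most $S$ include two with }\zeta_G^T\Gamma\zeta_{G'}>3\lambda .
\end{equation}
Fix the groups, and let $U$ be the $m\times q$ matrix whose rows are the $\zeta_G$ for the first $m$ of them. Since $mS\ell=o(q)$, \eqref{E3} shows that on $\Omega_0$ the eigenvalues of $U\Gamma^2U^T/(9\lambda^2)$ lie in $[0.9,1.1]$.

Condition on any $U$ with this property. For the other $m$ groups $G'$, the vectors $U\Gamma\zeta_{G'}/(3\lambda)$ are independent and normal. Their density is at most $(11/9)^{m/2}$ times the $N_m(0,1.1\,{\bf I}_m)$ density. So each has all of its coordinates at most $1$ with probability at most $\{\sqrt{11/9}\,\Phi(1)\}^m\le0.94^m$. There are at most $(n+1)^{2mS}\le e^{4mS\ell}$ choices of the groups, and $0.94^{m^2}\le e^{-6mS\ell}$. This proves \eqref{anti}. From here on, assume $\Omega_0$ and \eqref{anti}.

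(a) At most $n/S\le q^{1-2c}$ clusters present at height $h$ have size above $S$. Take the remaining clusters with $u_G(h)\le\lambda$. Sort them into at most $C\ell q^{1-\theta}$ classes, according to $\lfloor\log_2|G|\rfloor$ and a set from Assumption \ref{ass}(iii) that contains $\bar\mu_G$. If $A$ and $B$ are in the same class, then by \eqref{E2},
\[
d_0(A,B)\le2S(q^{1/2-\theta}+C\ell)\le\lambda .
\]
Since $d(A,B;\X)>h$, \eqref{eq:d} now gives $2g(A,B)/(a+b)<2\lambda$. The sizes are within a factor of two, so $2\sqrt{ab}/(a+b)>2/3$, and $\zeta_A^T\Gamma\zeta_B=g(A,B)/\sqrt{ab}\le3\lambda$. By \eqref{anti}, each class has fewer than $2m$ members. In total the classes contain at most $C\ell^2q^{1-8c}\le q^{1-2c}$ clusters.

(b) Let $\psi(u)=(\lambda-u)_+$, and let $\Psi(h)$ be the sum of $\psi(u_G(h))$ over the clusters present at height $h$. By \eqref{E1}, no merge has occurred at height $\tau-H$, and $\Psi(\tau-H)=0$. By (a), $\Psi$ increases at rate at most $2q^{1-2c}$ between merges.

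If $A$ and $B$ merge at height $h$, then \eqref{eq:d} and \eqref{eq:e} give
\[
u_{A\cup B}(h)=u_A(h)+u_B(h)+d_0(A,B)\ge u_A(h)+u_B(h).
\]
If $u_A+u_B\ge\lambda$, then $\Psi$ drops by $\psi(u_A)+\psi(u_B)$. Otherwise, it drops by at least $(\lambda-u_A)+(\lambda-u_B)-(\lambda-u_A-u_B)=\lambda$. Thus no merge increases $\Psi$, and a late merge decreases it by at least $\lambda/2$. Since $\Psi\ge0$, there are at most $8Hq^{1-2c}/\lambda\le C\ell^4q^{1-2c}$ late merges up to height $\tau+H$. \qed

\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}

Let $\Omega$ be the event on which $\Omega_0$ and the conclusions of Lemmas \ref{lem:merge} and \ref{lem:late} hold. We work on $\Omega$.

We prove that $e_G\le H$ for regular $G$ by induction on $|G|$. Iterating \eqref{eq:e} gives
\[
|G|e_G=\sum_{i\in G}e_{\{i\}}+2\sum g(A,B),
\]
where the last sum is over the merges that built $G$, with $B$ the smaller part. An observation is in the smaller part at most $\log_2|G|$ times. Since the merges are balanced, $\sum\sqrt{ab}\le\ell^{3/2}\sum b\le C\ell^{5/2}|G|$. Also $\sum ab\le|G|^2/2$. By \eqref{E1}, \eqref{eq:merge} and the inductive hypothesis,
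\[
e_G\le C\sqrt{q\ell}+C\ell^{7/2}\sqrt q+C\ell^5S\le H .
\]

Next, suppose that a regular node $B$ merges with a node $A$, where $a>\ell^3b$. At the height of the merge, \eqref{eq:d} and \eqref{eq:merge} give
\[
b\,u_A+a\,u_B\le2g(A,B)\le Ca\big(\ell^{-1/2}\sqrt q+\ell^5S\big)<a\lambda/2 .
\]
So any such merge is late.

We now count the irregular nodes. Call an irregular node \emph{exceptional} if it is formed by a late merge of height at most $\tau+H$, or if it is formed above height $\tau+H$ and has a regular child. In the second case, that child $B$ is present at height $\tau+H$ and has $u_B(\tau+H)\le0$. By Lemma \ref{lem:late}, there are at most $C\ell^4q^{1-2c}$ exceptional nodes.

Call an irregular node a \emph{seed} if both of its children are regular. Seeds are disjoint, and a seed that is not exceptional has size above $S$. Hence there are at most $C\ell^4q^{1-2c}$ seeds. The irregular nodes form a rooted tree whose leaves are the seeds. So the nodes with two irregular children are fewer than the seeds.

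It remains to count the non-exceptional nodes with one regular child $B$ and one irregular child $A$. Such a node has $a\le\ell^3b$, so its size is at least $(1+\ell^{-3})a$. The path from a seed to the root therefore contains at most $C\ell^4$ such nodes. Every irregular node lies on one of these paths, so the total is at most $C\ell^8q^{1-2c}$. \qed

\subsection{Proof of Proposition \ref{prop:pert}}\label{app:pert}

We work on the event $\Omega$ of Appendix \ref{app:regular}. Let $\Delta=\xi-\Z^T\nu$, so that $\|\Delta\|\le4\rho\sqrt q$.

\paragraph{The partition.} Write each $G_k$ as a union of at most $q^{1-2c}$ nodes. Mark the following observations:
\begin{itemize}
\item one observation from each of these nodes;
\item all of $G_k$, if $|G_k|\le q^{1-2c}$;
\item every $i$ with $|Z_i^T\Sigma\Delta|+|Z_i^T\Sigma\Gamma\Delta|>\sqrt H\|\Delta\|$.
\end{itemize}
The last rule marks at most $C\|\Z\|_{op}^2/H\le q^{1-2c}$ observations. So at most $5q^{1-2c}$ are marked in all.

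Call a node \emph{good} if it is a singleton, or if it is regular and contains no marked observation. Let $\Pi$ consist of the maximal good nodes. Then $|\Pi|-1$ is the number of nodes that are not good. A balanced merge multiplies the size of each part by at least $1+\ell^{-3}$, so each observation lies in at most $C\ell^4$ regular nodes. By Proposition \ref{prop:regular}, $|\Pi|\le C\ell^8q^{1-2c}\le\ell^9q^{1-2c}$.

Any two nodes are nested or disjoint, so the first marking rule ensures that $G_1$ and $G_2$ are unions of blocks. Since $|\nu_i|\le|G_k|^{-1/2}$ on $G_k$, the second rule ensures that
\begin{equation}\label{nusmall}
|\nu_B|\le q^{c-1/2}\quad\text{for every block with }|B|\ge2 .
\end{equation}
Hence $|B||\nu_B|\le1$ for every block, and $\eta_B\le\ell^3q^{-4c}\le1$.

\paragraph{Admissibility.} By Lemma \ref{lem:det}(c), $\Pi$ is admissible for $\X$, and all merges in that run have height at most $\tau+H$. By \eqref{eq:pert}, $\X'$ is obtained by translating each block $B$ by
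\[
s_B=\eta_B\Sigma^{1/2}\Gamma\bar Z_B+\nu_B\Sigma^{1/2}({\bf I}_q+\eta_B\Gamma)\Delta .
\]
Within-block dissimilarities are unchanged. So the run is unchanged provided that, for all non-empty proper subsets $G\subset B$ and $G'\subset B'$ of distinct blocks,
\begin{equation}\label{need}
d(G,G';\X')\ge d(G,G';\X)\qquad\text{or}\qquad d(G,G';\X')>\tau+H .
\end{equation}
Such blocks are not singletons, so they contain no marked observations. Let $v=\bar X_G-\bar X_{G'}$, $D=\|\bar\mu_G-\bar\mu_{G'}\|$, and $\kappa=|G||G'|/(|G|+|G'|)\ge1/2$. Then
\[
d(G,G';\X')\ge d(G,G';\X)+2\kappa\big\{\langle v,s_B\rangle+\langle-v,s_{B'}\rangle\big\}.
\]
By the third marking rule, $|\langle v,\Sigma^{1/2}({\bf I}_q+\eta_B\Gamma)\Delta\rangle|\le C(D+\sqrt H)\|\Delta\|$. Combining this with \eqref{push} and the identity $\eta_Bq/|B|=\rho\sqrt q\,|\nu_B|\,\ell\sqrt H$ gives
\begin{equation}\label{gain}
\langle v,s_B\rangle\ge\rho\sqrt q\,|\nu_B|\big\{\ell\sqrt H/C-C(D+\sqrt H)\big\}.
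\end{equation}
The same bound holds for $\langle-v,s_{B'}\rangle$, with $\nu_{B'}$ in place of $\nu_B$.

If $D\le4\sqrt H$, then both bounds are non-negative, and the first alternative in \eqref{need} holds. If $D>4\sqrt H$, then \eqref{eq:d}, \eqref{E1}, \eqref{E2}, \eqref{nusmall} and \eqref{gain} give
\[
d(G,G';\X')\ge\tau-C\kappa\sqrt{q\ell}+\kappa(D-C\sqrt\ell)^2-C\kappa\rho q^cD .
\]
Here $\sqrt{q\ell}=o(H)$ and $\rho q^c=o(\sqrt H)$. So the right-hand side is at least $\tau+\kappa D^2/2>\tau+H$, and the second alternative holds.

\paragraph{The density.} Let $a_B=\sqrt{|B|}\,\nu_B$, so that $\sum_Ba_B^2=1$ and $\zeta_B^\circ=\zeta_B+a_B\Delta$. Every block is regular, so $e_B\le H$. By the Cauchy--Schwarz inequality,
\[
\zeta_B^{\circ T}\Gamma\zeta_B^\circ-\tau\le H+C|a_B|\rho q+Ca_B^2\rho^2q .
\]
Substituting into \eqref{eq:f}, and using $\eta_B\le1$ and $\|\Gamma\zeta\|^2\le\Lambda\zeta^T\Gamma\zeta$, we get
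\[
\log f(\Z')\le C\sum_B\big(\eta_BH+\eta_B|a_B|\rho q+\eta_Ba_B^2\rho^2q+\eta_B^2q\big).
\]
We have $\sum_B|B||\nu_B|\le\sqrt n\le q^{3/4-5c}$ and $|B||\nu_B|\le\sqrt S|a_B|$. The four sums are therefore at most
\[
\rho\ell^7q^{1-5c},\qquad2\rho^2\ell^3q^{1-4c},\qquad\rho^2\ell^3q^{1-4c},\qquad2\rho^2\ell^6q^{1-8c},
\]
respectively. Hence $\log f(\Z')\le\rho^2q^{1-3c}$. \qed

\subsection{Proof of Theorem \ref{thm:leak}}\label{app:leak}

Fix $\rho\in[1,q^{1/4-4c}]$. For each pair $(G_1,G_2)$, let $\mathcal B_\nu$ be a Borel subset of $\{w:\|w\|\le2\rho\sqrt q\}$ with standard normal probability at most $p'$. Let $E$ be the event that $\Omega$ holds and $\Z^T\nu\in\mathcal B_\nu$ for some pair in $\mathcal P(\X)$. We claim that
\begin{equation}\label{shell}
\PP(E)\le\exp(\rho^2q^{1-c})\,p' .
\end{equation}

Draw $\xi\sim N_q(0,{\bf I}_q)$ independently of $\Z$, and let $N=\lfloor\ell^9q^{1-2c}\rfloor$. Consider a fixed partition $\Pi$ with at most $N$ blocks, and one of the at most $3^N$ pairs that can be formed from its blocks. Define $\Z'$ by \eqref{eq:pert}, and let
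\[
E_{\Pi,\nu}=\{\Z^T\nu\in\mathcal B_\nu\}\cap\big\{\Pi\text{ is admissible for }\X',\ \log f(\Z')\le\rho^2q^{1-3c}\big\}.
\]
The two events on the right are independent, because the second depends only on $\Z^\circ$. By the definition of $f$,
\[
\PP(E_{\Pi,\nu})\le p'\exp(\rho^2q^{1-3c})\,\PP(\Pi\text{ is admissible for }\X).
\]
By Proposition \ref{prop:pert}, $E\cap\{\|\xi\|\le2\sqrt q\}$ is contained in the union of the $E_{\Pi,\nu}$. By Lemma \ref{lem:det}(d), $\sum_\Pi\PP(\Pi\text{ is admissible for }\X)\le(2n)^N$. Since $\PP(\|\xi\|\le2\sqrt q)\ge3/4$, we obtain
\[
\tfrac34\PP(E)\le(6n)^N\exp(\rho^2q^{1-3c})\,p',
\]
which proves \eqref{shell}.

First apply \eqref{shell} with $\rho=1$ and $\mathcal B_\nu=\{w:\|w\|\le2\sqrt q,\ \Sigma^{1/2}w\in\mathcal A(G_1,G_2)\}$. This contributes $\exp(q^{1-c})p$. Next apply it to the shells $\{\rho\sqrt q<\|w\|\le2\rho\sqrt q\}$, for $\rho=2,4,8,\dots$ up to $q^{1/4-4c}$. Each shell has probability at most $e^{-\rho^2q/8}$, so together they contribute at most $e^{-q/4}$. On $\Omega$ there are no other cases, since $\|\Z^T\nu\|\le\|\Z\|_{op}\le q^{1/4-4c}\sqrt q$. Finally, $\PP(\Omega^c)+e^{-q/4}\le1/q$. \qed

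\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\paragraph{Known variances.} Let $\sigma_j^2=\Sigma_{jj}$ and $\omega=q^{-c/4}$. For each multiple $t$ of $\omega$ in $[-\omega,\ell+1]$, define
\[
F_t(y)=\sum_{j\in J}\min\big\{1,\ (|y_j|/\sigma_j-t)_+/\omega\big\}.
\]
The map $w\mapsto F_t(\Sigma^{1/2}w)$ is $(\Lambda\sqrt q/\omega)$-Lipschitz. Let $\mathcal A(G_1,G_2)$ be the set on which some $F_t$ differs from its mean under $N_q(0,\Sigma)$ by more than $2\Lambda q^{1-c/4}$. This set has probability at most $q\exp(-2q^{1-c})$. By Theorem \ref{thm:leak}, with probability at least $1-1/q-q^{-2}$, no pair in $\mathcal P(\X)$ has $Y\in\mathcal A$.

Each indicator $1\{|z|>t\}$ with $0\le t\le\ell$ lies between two of the summand functions above whose normal expectations differ by $O(\omega)$. Larger $t$ are handled by monotonicity. Therefore, for all pairs in $\mathcal P(\X)$ and all $t\ge0$,
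\begin{equation}\label{ecdf}
\Big|\#\{j\in J:|Y_j|>t\sigma_j\}-2|J|\{1-\Phi(t)\}\Big|\le Cq^{1-c/4}.
\end{equation}
This is the last claim of Theorem \ref{thm:main}.

\paragraph{Estimated variances.} Fix a pair with $k=|G_1|+|G_2|-2\ge1$, and let $W=\{k\sum_j(\sigma_j-\hat\sigma_j)_+^2\}^{1/2}$. The quantity $\sqrt k\,\hat\sigma_j$ is the norm of an orthogonal projection of the $j$th column of $\X$. So $W$ is a $\sqrt\Lambda$-Lipschitz function of $\Z$. Also, $\sqrt k\,\hat\sigma_j/\sigma_j$ is a non-central $\chi_k$ variable, which is stochastically larger than a central one. Hence
\[
\EE W^2\le\Lambda q\,\EE(\sqrt k-\chi_k)^2\le\Lambda q\,\EE(k-\chi_k^2)^2/k=2\Lambda q .
\]
There are at most $(2n)^{k+2}$ pairs for each $k$. So with probability at least $1-q^{-2}$, all pairs satisfy $W^2\le C(q+k\ell)$. When $k+2\ge q^\delta$, it follows that at most $Cq^{1-8c}$ features have $\hat\sigma_j<(1-q^{-c})\sigma_j$.

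Upper quantiles of the $t$ distribution exceed normal quantiles. Thus, for every other feature, \eqref{eq:ci} can miss only if $|Y_j|>(1-q^{-c})z_{1-\alpha/2}\,\sigma_j$. The normal probability of this event is at most $\alpha+Cq^{-c}$, uniformly in $\alpha$. Now \eqref{eq:main} follows from \eqref{ecdf}.

\paragraph{The corollary.} For (a), take $J(G_1,G_2)=\{j:\alpha_j(G_1,G_2)>\alpha\}$, which is a non-random function of the pair. By iterated expectations, $\EE\sum_j(\alpha_j(\hat G_1,\hat G_2)-\alpha)_+$ equals the expected number of misses in $J(\hat G_1,\hat G_2)$ minus $\alpha\,\EE|J(\hat G_1,\hat G_2)|$. By \eqref{eq:main}, this is at most $q^{1-c/5}+2$.

For (b), let $J(G_1,G_2)$ be the set of true null hypotheses in \eqref{eq:null}. The procedure rejects the p-values that are at most $\alpha R/q$. Since \eqref{eq:main} holds at all levels simultaneously, we may apply it at levels decreasing to $\alpha R/q$. \qed

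\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $v=(1,\dots,1)^T/\sqrt q$, $M^2=q^{1/2+\delta/2}$, and $K=\lceil\ell\rceil$. Draw $\mu_i=m_iv$, with $m_i$ independent $N(0,M^2)$ variables. With probability tending to one, the entries of $\bm\mu$ lie in $[-1,1]$. It therefore suffices to prove the claims under this random choice of $\bm\mu$.

Let $t_i=\langle X_i,v\rangle\sim N(0,1+M^2)$. With probability tending to one, $\Omega_0$ holds, $\max_i|t_i|\le CM\sqrt\ell$, $\max_{i,j}|X_{ij}|\le C\sqrt\ell$, and $\sum_i(t_i-\bar t)^2\ge nM^2/2$. We work on this event in the next two paragraphs.

When $N>K$ clusters remain, at least $N/2$ of them have size at most $2n/N$. Two of these have averages of $t$ within $CM\sqrt\ell/N$ of each other. By \eqref{eq:d} and \eqref{E1}, the next merge has height at most $q+C(n/N)\sqrt{q\ell}+CnM^2\ell/N^3$. Summing over $N$, the within-cluster sum of squares at $K$ clusters is at most
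\[
nq+Cn\sqrt q\,\ell^2+CnM^2/\ell .
\]
The part of this sum of squares orthogonal to $v$ is at least $\sum_iZ_i^T\Gamma Z_i-K\|\Z\|_{op}^2\ge nq-Cn\sqrt q\,\ell^2$. So the within-cluster sum of squares of $t$ is $o(nM^2)$.

Call one of these $K$ clusters large if its size is at least $n/\ell^3$. The other clusters contain at most $2n/\ell^2$ observations. They contribute $o(nM^2)$ to the sum of squares of $t$ about any point in its range. If the averages of $t$ in the large clusters were all within $M/2$ of each other, we would have $\sum_i(t_i-\bar t)^2\le nM^2/4+o(nM^2)$, a contradiction. Choose $G_1$ and $G_2$ to be the large clusters with the largest and smallest averages of $t$. Then $\nu^Tt\ge M\sqrt n/(C\ell^{3/2})$. (If there are fewer than two large clusters, make this choice among all $K$ clusters.)

Given $\X$, the vector $\Z v$ is normal with mean $t/(1+M^2)$ and covariance at most ${\bf I}_n$. Since $\nu$ is a function of $\X$,
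\[
b:=\frac{\langle Y,v\rangle}{\sqrt q}=\frac{\nu^Tt}{(1+M^2)\sqrt q}+o_P(1)\ \ge\ q^{\delta/5}
\]
with probability tending to one.

The pair $(G_1,G_2)$ and the joint distribution of $(\bm\mu,\X)$ are unchanged by rotations of the feature space that fix $v$. So the component of $Y$ orthogonal to $v$ has a uniformly distributed direction, independent of its length and of $b$. Thus $Y_j=b+LU$, where $L\ge0$, $U$ is independent of $(b,L)$, and $U$ converges in distribution to $N(0,1)$.

With probability tending to one, $\hat\sigma_j\le C\sqrt\ell$. Coverage then requires $|b+LU|\le C\sqrt\ell$. This confines $\log|U|$ to an interval of length $o(1)$ determined by $(b,L)$. The limiting distribution of $\log|U|$ is continuous, so this has probability $o(1)$. By symmetry, the probability of coverage is the same for all $j$. \qed

\subsection{Proof of Proposition \ref{prop:kmeans}}\label{app:kmeans}

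Label the groups so that $1\in G_1$. Since $\bm\mu=\bm0$, $\|Y\|^2$ is the between-cluster sum of squares, which the chosen partition maximizes. Splitting on the sign of the first feature gives a between-cluster sum of squares of $2n/\pi+o_P(n)$ from that feature, and a $\chi^2_{q-1}$ variable from the others. Hence $\|Y\|^2/q\ge1+2\gamma/\pi-o_P(1)$.

The partition is unchanged by rotations of the feature space, so $Y$ has a uniformly distributed direction. Thus $\sqrt q\,Y_j/\|Y\|$ converges in distribution to $N(0,1)$. Finally, $\hat\sigma_j^2\le\sum_iX_{ij}^2/(n-2)=1+o_P(1)$. So coverage requires
\[
\sqrt q\,|Y_j|/\|Y\|\le z_{1-\alpha/2}\big/\sqrt{1+2\gamma/\pi}+o_P(1),
\]
and the result follows. \qed

\end{document}
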